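# Minimal Kernels for Fast Matching Pursuit with Gabor Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching pursuit in a Gabor dictionary can update its residual by subtracting a small rectangular table of inner products, the truncated kernel. We ask how accurate a table of given size can be when the window may be chosen freely. At redundancy $R$, the best Gaussian gives the error $\exp(-(\pi/8+o(1))n_1n_2/R)$ for an $n_1\times n_2$ table of bounded aspect ratio. We give explicit, compactly supported windows that replace $\pi/8=0.392\ldots$ by $\kappa=0.583\ldots$, which is $2/\pi$ times Catalan's constant. We prove that no window improves this exponent by more than a factor $1+O(1/R)$. Without sampling, the exponent is exact: the least energy that an ambiguity function can leave outside a rectangle of area $s$ is $\exp(-(2\kappa+o(1))s)$. In particular, large rectangles can hold an ambiguity function exponentially better than discs of the same area.

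## 1 Introduction

Matching pursuit (MP) [16] approximates a signal by repeatedly selecting the atom most correlated with the residual. If $\varrho$ holds these correlations and $\mathbf G$ is the Gram matrix of the dictionary, selecting atom $\mu$ leads to the update

$$\varrho\leftarrow\varrho-\varrho(\mu)\,\mathbf G(\bullet,\mu).$$

For a Gabor dictionary, every column of $\mathbf G$ is a shifted and modulated copy of one array, the *kernel*. Průša, Holighaus and Balazs [22], using an idea of Le Roux et al. [13], obtain a very fast MP by keeping only a rectangle around the center of the kernel. The size of this rectangle determines the cost of the update. At redundancy 4 and threshold $10^{-4}$, they report the sizes $31\times7$, $23\times7$ and $9\times9$ for the Hann, Blackman and Gaussian windows.

These numbers raise a question. *How small can the kernel be at a given accuracy, and is the Gaussian the best window?*

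In this contribution, we show that it is not. To reach a small error $\eta$ at redundancy $R$, a Gaussian needs about $2.546\,R\log(1/\eta)$ entries. Explicit cosine-sum windows need only $\kappa^{-1}R\log(1/\eta)\approx1.715\,R\log(1/\eta)$, where

$$\kappa=\frac2\pi\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}=0.58312\ldots$$

We also prove a lower bound for all square-integrable windows and all cross-kernels. It has the same order at every $R>1$, and its constant matches up to a factor $1+O(1/R)$. Letting $R\to\infty$ gives the exact exponential rate at which an ambiguity function can be concentrated in a rectangle.

That the error never vanishes follows from Linnell's work on twisted group algebras [15]. A related obstruction excludes exactly flat Chern bands in lattice models of finite range [1]. For such models, Jian et al. [9] bound the mean hopping range, and Lee et al. [14] optimize flatness by complex-analytic methods. In time-frequency analysis, windows with optimally concentrated ambiguity function are known to exist [18], and the optimality of Gaussians on centered balls is studied in [17]. When one of the two windows is a fixed Gaussian, the optimal sets are discs [19]. The closest analogue of our result is Fuchs' exponential rate for band-limited functions on an interval [7]. We know of no earlier determination of the rate for ambiguity functions on rectangles, sampled or not.

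Section 2 fixes the notation and Section 3 states the results. Sections 4 and 5 treat practical aspects and the comparison with the Gaussian. The main proofs are collected in the Appendix.

## 2 Preliminaries

Logarithms are natural, $\|\cdot\|$ is the operator norm, and $|\Omega|$ is the area of $\Omega$. For $f,g\in L^2(\mathbb R)$, let

$$V_gf(x,\xi)=\int f(t)\,\overline{g(t-x)}\,e^{-2\pi i\xi(t-x)}\,dt.$$

Then $\|V_gf\|_2=\|f\|_2\|g\|_2$, and $V_gg$ is the ambiguity function of $g$ up to a phase [8]. We work on the real line and return to finite signals in Section 4.

### 2.1 Gabor Dictionaries and Kernels

Given $a,M>0$, the atoms generated by a window $g$ are

$$g_\lambda(t)=g(t-\lambda_1a)\,e^{2\pi i\lambda_2(t-\lambda_1a)/M},\qquad\lambda\in\mathbb Z^2.$$

The redundancy $R=M/a$ is always assumed to exceed 1, and we write $\theta=1/R$. The *cross-kernel* of two windows $f,g$ is $h(\lambda)=\langle f,g_\lambda\rangle=V_gf(\lambda_1a,\lambda_2/M)$. For $f=g$ it is the *kernel* of $g$. It determines the (cross-)Gram matrix through

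$$\mathbf G(\lambda,\mu)=\langle f_\mu,g_\lambda\rangle=h(\lambda-\mu)\,e^{2\pi i\theta\mu_2(\lambda_1-\mu_1)}.\tag{1}$$

### 2.2 The Truncation Error

For odd $n_1,n_2$, let $\mathcal K=\{\lambda:|\lambda_1|<n_1/2,\ |\lambda_2|<n_2/2\}$. Replacing $h$ by $h1_{\mathcal K}$ in (1) gives the truncated matrix $\mathbf G_{\mathcal K}$. For $h\neq0$, the relative error of one MP update is

$$\eta(h,\mathcal K)=\frac{\|h\|_{\ell^2(\mathbb Z^2\setminus\mathcal K)}}{\|h\|_{\ell^2(\mathcal K)}}\in[0,\infty].$$

We use the same notation for other sets $\mathcal K$. For the kernel of a unit-norm window, the denominator lies between $1$ and $\sqrt{n_1n_2}$. Moreover,

$$\|h\|_{\ell^2(\mathbb Z^2\setminus\mathcal K)}\le\|\mathbf G-\mathbf G_{\mathcal K}\|\le\|h\|_{\ell^1(\mathbb Z^2\setminus\mathcal K)}.$$

We bound the right side from above and the left side from below. The exponents we obtain therefore apply to all three quantities.

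## 3 Accuracy of a Truncated Gram Matrix

For odd $d\ge1$, define

$$W_d(t)=\prod_{|j|<d/2}2\cos\Big(\pi t+\frac{\pi j}{2d}\Big)=2\cos(\pi t)\prod_{0<j<d/2}\Big(2\cos2\pi t+2\cos\frac{\pi j}d\Big),\tag{2}$$

and let $w_d=W_d\,1_{[-1/2,1/2]}$. This window is real, even and continuous. It has a bell-shaped main lobe, and small side lobes separated by equally spaced zeros in $1/4<|t|\le1/2$.

Products of this type are due to Kong [11], who sampled them to obtain eigenvectors of the discrete Fourier transform. Kuznetsov [12] proved their Gaussian limit and found Catalan's constant in their peak value. What we add is the estimate of their ambiguity function and its optimality.

**Theorem 1.** *Assume that $n:=(n_1+1)(n_2+1)\ge4R$, and let $d$ be the largest odd integer with $2(d+1)\le n/R$. Let $g$ be the unit-norm multiple of $t\mapsto w_d\big(t/((n_1+1)a)\big)$. With $\epsilon_d=\sqrt{6d}\,e^{-2\kappa d}$, the kernel of $g$ satisfies*

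$$\max_{\lambda\notin\mathcal K}|h(\lambda)|\le\epsilon_d,\qquad\sum_{\lambda\notin\mathcal K}|h(\lambda)|\le6n\,\epsilon_d.$$

*In particular, $\eta(h,\mathcal K)\le\exp(-(1-o(1))\,\kappa n_1n_2/R)$ for fixed $R$ and $n_1n_2\to\infty$.*

The next result limits every other choice. It assumes no smoothness, decay or frame property of the windows.

**Theorem 2.** *Fix $R>1$, and let $n_1,n_2\to\infty$ with $n_1/n_2$ bounded away from $0$ and $\infty$. Uniformly over all nonzero cross-kernels $h$,*

$$\eta(h,\mathcal K)\ge\exp\Big(-(C_R+o(1))\,\frac{\kappa\,n_1n_2}R\Big),$$

*where*

$$C_R=\begin{cases}1+1/\lfloor R/2\rfloor&\text{for integer }R,\\ R/(R-2)&\text{for non-integer }R>2,\\ R^2/(R-1)&\text{for }1<R<2.\end{cases}$$

*For centered discs $\mathcal K$ of growing radius, the same holds with $\kappa n_1n_2$ replaced by $|\mathcal K|/2$.*

The proof multiplies the truncated kernel by exponential weights $e^{y\cdot\lambda}$, as in [3]. A redundant Gram matrix is rank deficient, and an accurate truncation stays nearly so for a large range of $y$. In that range, a topological obstruction forces the logarithm of a Schatten quasi-norm to satisfy a Monge–Ampère inequality in $y$. The gradient of this function is confined to the rectangle, which limits how large the range can be. The inequality is reminiscent of the one for Ronkin functions in [20].

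Since $C_R\to1$, the two bounds meet when the sampling is removed.

**Corollary 3.** *For $\Omega\subset\mathbb R^2$, let $E(\Omega)$ be the infimum of $\int_{\mathbb R^2\setminus\Omega}|V_gf|^2$ over unit-norm $f,g$. As $|\Omega|\to\infty$,*

$$-\frac{\log E(\Omega)}{|\Omega|}\to\begin{cases}2\kappa=1.166\ldots&\text{for centered axis-parallel rectangles,}\\1&\text{for centered discs.}\end{cases}$$

*Both limits are unchanged under the restriction $f=g$.*

For a Gaussian $g$, Nicola and Tilli [19] proved that $\int_{\mathbb R^2\setminus\Omega}|V_gf|^2\ge e^{-|\Omega|}$ for every measurable $\Omega$. Corollary 3 shows that this inequality fails for general windows by an exponentially large factor, even when $f=g$.

## 4 Practical Considerations

### 4.1 Finite Signals

In [22], signals lie in $\mathbb C^L$, the integers $a$ and $M$ divide $L$, and the kernel is indexed by $\mathbb Z_N\times\mathbb Z_M$ with $N=L/a$.

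Suppose that $N\ge2(n_1+1)$ and $M\ge n_2$, and sample the window of Theorem 1 at the integers. By Poisson summation, its discrete kernel is $\sum_jh(\lambda_1,\lambda_2+jM)$. The moduli of the discarded entries thus still sum to at most $6n\epsilon_d$. The squared norm of the sampled window differs from 1 by at most the same amount.

Theorem 2 holds in $\mathbb C^L$ whenever $n_1/N\to0$ and $n_2/M\to0$. The additional step is given at the end of Appendix A.2.

### 4.2 Frame Bounds

Asymptotically, the gain costs nothing in conditioning. For $|t|\le1/4$,

$$(\log W_d)''(t)=-\pi^2\sum_{|j|<d/2}\sec^2\Big(\pi t+\frac{\pi j}{2d}\Big).\tag{3}$$

This is at most $-\pi^2d$, and it equals $-(4\pi+o(1))d$ as $d\to\infty$ and $t\to0$. For $1/4\le|t|\le1/2$, Appendix A.1 gives $|W_d(t)|/W_d(0)\le\sqrt2e^{-\kappa d}$. Hence $w_d(t/\sqrt{2d})/W_d(0)$ tends to $e^{-\pi t^2}$ locally uniformly, under the majorant $\sqrt2e^{-t^2}$.

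For $n_1=n_2\to\infty$, the windows of Theorem 1 therefore converge in the Wiener amalgam norm to the normalized Gaussian $e^{-\pi t^2/(aM)}$. Their frame bounds converge to those of this Gaussian, which are positive since $R>1$ [8, Chapters 6 and 7].

### 4.3 Multi-Gabor Dictionaries

Cross-kernels between different Gabor dictionaries are stored in [22] on a common refinement of the two grids. Theorem 2 applies to each of them, with $R$ the redundancy of that refinement. Theorem 1 does not cover cross-kernels between windows of different lengths.

## 5 Comparison with the Gaussian Window

A Gaussian of any width has $|h(\lambda)|=\exp(-\frac\pi{2R}(b\lambda_1^2+\lambda_2^2/b))$ for some $b>0$. Its largest discarded entry is smallest for $b=(n_2+1)/(n_1+1)$, when it equals $e^{-\pi n/(8R)}$. The exponent in Theorem 1 is larger by the factor $8\kappa/\pi=1.484\ldots$ At equal accuracy, this asymptotically saves about one third of the entries.

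| Kernel size | $7\times7$ | $9\times9$ | $11\times11$ | $13\times13$ | $15\times15$ |
|---|---|---|---|---|---|
| Degree $d$ | 7 | 11 | 17 | 23 | 31 |
| Best Gaussian | −54.6 | −85.3 | −122.8 | −167.1 | −218.3 |
| Bound $\epsilon_d$ for $w_d$ | −54.6 | −93.2 | −152.1 | −211.5 | −291.3 |

*Table 1. Largest discarded entry in dB at $R=4$. The values are evaluations of the formulas above, not measurements.*

At the size $9\times9$ used in [22], the guaranteed gain is about 8 dB. It grows quickly with the required accuracy.

## 6 Conclusion and Outlook

At every redundancy $R>1$, the smallest kernel of bounded aspect ratio with error $\eta$ has on the order of $\log(1/\eta)$ entries. Asymptotically, the constant lies between $R/(\kappa C_R)$ and $R/\kappa$, strictly below the Gaussian value $8R/\pi$. For the unsampled problem, the constant $\kappa$ is exact.

We have not determined the exact constant at a fixed redundancy. The remaining factor is $3/2$ at $R=4$ and $17/16$ at $R=32$. The joint design of all windows in a multi-Gabor dictionary is also open, as is the best shape of the truncation region.

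## A Proofs

The constant $\kappa$ enters the two theorems through two classical integrals for Catalan's constant:

$$\int_{-\pi/4}^{\pi/4}\log(2\cos t)\,dt=\frac{\pi\kappa}2,\qquad\int_0^\infty\frac{t\,dt}{\cosh(\pi t/2)}=\frac{4\kappa}\pi.\tag{4}$$

### A.1 Proof of Theorem 1

Write $W=W_d$ and $w=w_d$. By the second product in (2), $W$ is a combination of the exponentials $e^{i\pi mz}$, $|m|\le d$, with nonnegative coefficients. The first product can be combined with the identity $\prod_{j=0}^{d-1}2\sin(z+\pi j/d)=2\sin dz$. These two observations give

$$|W(x+iy)|\le W(iy),\qquad|W(z)\,W(z\pm\tfrac12)|=2|\sin2\pi dz|.\tag{5}$$

*The norm.* The points $\pi j/(2d)$, $|j|<d/2$, are the midpoints of $d$ equal subintervals of $[-\pi/4,\pi/4]$. Since $\log\cos$ is concave, (4) gives $W(0)\ge e^{\kappa d}$. Since $\sec^2$ is convex, (3) gives $-W''(0)\le4\pi d\,W(0)$.

Nonnegativity of the coefficients and $\cos x\ge1-x^2/2$ now imply $W(t)\ge W(0)(1-2\pi dt^2)$. Therefore

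$$\|w\|_2^2\ge\frac{16}{15}\,\frac{W(0)^2}{\sqrt{2\pi d}}\ge\frac1{\epsilon_d}.\tag{6}$$

*Large time shifts.* We claim that $|w(t)w(t')|\le2$ whenever $|t|+|t'|\ge1/2$. We may assume $0\le t\le t'\le1/2$. Put $t''=1/2-t'$, so that $t''\le t\le1/2-t''$. Then $|\cos2\pi t|\le\cos2\pi t''$ and $0\le\cos\pi t\le\cos\pi t''$. Thus $|W(t)|\le W(t'')$ by (2), and the claim follows from (5).

For $|x|\ge1/2$, the supports of $w$ and $w(\cdot-x)$ overlap in length at most $1/2$. Hence $|V_ww(x,\xi)|\le1$. For $|x|\ge1$, the function $V_ww$ vanishes.

*Large frequency shifts.* Let $|x|<1$ and $\xi>d$; negative $\xi$ follow by conjugation. Up to a phase, $V_ww(x,\xi)$ is the integral of the entire function $W(z)W(z-x)e^{-2\pi i\xi z}$ over an interval. At each endpoint, one of $z$ and $z-x$ equals $\pm1/2$.

The integrand is $O(e^{-2\pi(\xi-d)y})$ at $\operatorname{Im}z=-y<0$. We may therefore replace the interval by the two downward vertical rays from its endpoints. Applying both parts of (5) on these rays,

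$$|V_ww(x,\xi)|\le2\int_0^\infty2\sinh(2\pi dy)\,e^{-2\pi\xi y}\,dy=\frac{2d}{\pi(\xi^2-d^2)}.$$

For $\xi\ge d+1$ this is at most $(d+1)^2/\xi^2$. Altogether,

$$|V_ww(x,\xi)|\le1_{\{|x|<1\}}\min\Big\{1,\frac{(d+1)^2}{\xi^2}\Big\}\quad\text{if }|x|\ge\tfrac12\text{ or }|\xi|\ge d+1.\tag{7}$$

*Sampling.* We have $|h(\lambda)|=|V_ww(x,\xi)|/\|w\|_2^2$ with $x=\lambda_1/(n_1+1)$ and $\xi=(n_1+1)\lambda_2/R$. With $k=(n_2+1)/2$, the choice of $d$ gives $|\xi|\ge(d+1)|\lambda_2|/k$. So (7) applies to every $\lambda\notin\mathcal K$, and (6) yields the first estimate.

Fewer than $2(n_1+1)$ values of $\lambda_1$ contribute to the sum. Each contributes at most

$$\epsilon_d\Big(n_2+2\sum_{l\ge k}\frac{k^2}{l^2}\Big)\le3(n_2+1)\,\epsilon_d.$$

This proves the second estimate. The last statement follows from $2d>n/R-6$. ∎

### A.2 Proof of Theorem 2

Let $\mathcal M$ be the set of bounded matrices on $\ell^2(\mathbb Z^2)$ of the form

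$$T(\lambda,\mu)=\hat T(\lambda-\mu)\,e^{2\pi i\theta\mu_2(\lambda_1-\mu_1)}.$$

We call $\hat T=Te_0$ the kernel of $T$. The set $\mathcal M$ is the commutant of the unitaries $(L_\mu\varphi)(\lambda)=\varphi(\lambda-\mu)e^{2\pi i\theta\mu_2(\lambda_1-\mu_1)}$. It is a von Neumann algebra with faithful trace $\tau(T)=\hat T(0)$. We have $\|T\|_\tau:=\tau(T^*T)^{1/2}=\|\hat T\|_2$ and $\|T\|\le\|\hat T\|_1$.

Let $T_y$ and $\partial_vT$ have the kernels $e^{y\cdot\lambda}\hat T(\lambda)$ and $i(v\cdot\lambda)\hat T(\lambda)$. For $x\in\mathbb R^2$, the map $T\mapsto T_{ix}$ is a trace-preserving automorphism. The derivations $\partial_v$ generate these automorphisms.

Throughout, $B$ is a real positive definite $2\times2$ matrix with $\det B=1$. Writing $B=v_1v_1^{\mathsf T}+v_2v_2^{\mathsf T}$, we set

$$\mathcal E_B(T)=\sum_\lambda\lambda^{\mathsf T}B\lambda\,|\hat T(\lambda)|^2=\|\partial_{v_1}T\|_\tau^2+\|\partial_{v_2}T\|_\tau^2.$$

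We use the following standard facts about the smooth rotation algebra $\mathcal A\subset\mathcal M$, which consists of the elements with rapidly decreasing kernel [4, 21, 23]. It is closed under holomorphic functional calculus. For every projection $Q\in\mathcal A$, the Chern number satisfies

$$c(Q):=2\pi i\,\tau(Q[\partial_1Q,\partial_2Q])\in\mathbb Z,\qquad\tau(Q)\in\mathbb Z\pm\theta\,c(Q).\tag{8}$$

The sign is a matter of orientation. For rational $\theta$, this is the Diophantine relation of [25].

The first lemma is a form of the density theorem for Gabor systems.

**Lemma 4.** *For each cross-kernel $h\in\ell^2$, there is a projection $P\in\mathcal M$ with $Ph=h$ and $\tau(P)\le\theta$.*

*Proof.* The operator $f\mapsto(\langle f,g_\lambda\rangle)_\lambda$ is closed on its maximal domain. By (1), it intertwines $f\mapsto f_\mu$ with $L_\mu$. So does the partial isometry $J$ of its polar decomposition, extended by zero on the orthogonal complement of the domain.

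Hence $P=JJ^*$ lies in $\mathcal M$ and fixes $h$. Moreover, $Jf=(\langle f,\tilde g_\lambda\rangle)_\lambda$ with $\tilde g=J^*e_0$. Integrate the inequality $\|Jf\|_2^2\le\|f\|_2^2$ over the time-frequency shifts of $f$ in one lattice cell, which has area $\theta$. This gives $\|V_{\tilde g}f\|_2^2\le\theta\|f\|_2^2$. Thus $\tau(P)=\|\tilde g\|_2^2\le\theta$. ∎

For smooth projections, the next lemma is the noncommutative Belavin–Polyakov bound [5], which was linked to Gabor frames in [6]. We remove the smoothness assumption by adapting the mollification argument of Schoen and Uhlenbeck [24].

**Lemma 5.** *If $P\in\mathcal M$ is a projection with $\mathcal E_B(P)<\infty$, then $\tau(P)\in\mathbb Z+c\theta$ for an integer $c$ with $|c|\le\pi\mathcal E_B(P)$.*

*Proof.* For a projection $Q\in\mathcal A$, the derivative $\partial_vQ$ is off-diagonal with respect to $Q$. Therefore $\|Q\partial_vQ\|_\tau^2=\frac12\|\partial_vQ\|_\tau^2$. Since $|\det(v_1,v_2)|=1$, the Cauchy–Schwarz inequality gives

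$$|c(Q)|\le2\pi\|\partial_{v_1}Q\|_\tau\|\partial_{v_2}Q\|_\tau\le\pi\mathcal E_B(Q).\tag{9}$$

Let $\chi$ be a smooth probability density supported in $[-1,1]^2$. Put $\chi_\varepsilon=\varepsilon^{-2}\chi(\cdot/\varepsilon)$ and $P^\varepsilon=\int P_{ix}\,\chi_\varepsilon(x)\,dx$. Then $P^\varepsilon\in\mathcal A$, $0\le P^\varepsilon\le1$, $\tau(P^\varepsilon)=\tau(P)$ and $\mathcal E_B(P^\varepsilon)\le\mathcal E_B(P)$.

For a unit vector $\varphi$, the number $\langle(P^\varepsilon-(P^\varepsilon)^2)\varphi,\varphi\rangle$ is the variance under $\chi_\varepsilon$ of the periodic $\ell^2$-valued function $x\mapsto P_{ix}\varphi$. The Fourier coefficients of this function have norms $|\hat P(\lambda)|$. Split its Fourier series at $|\lambda|=k$.

The low-frequency part has variance $O_k(\varepsilon^2)$. For the remainder, apply Poincaré's inequality on $[-\varepsilon,\varepsilon]^2$, whose factor $\varepsilon^2$ cancels the height of $\chi_\varepsilon$. By Parseval's identity, the variance of the remainder is then at most

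$$C\sum_{|\lambda|>k}|\lambda|^2|\hat P(\lambda)|^2,$$

where $C$ depends only on $\chi$. Both bounds are uniform in $\varphi$, so $\|P^\varepsilon-(P^\varepsilon)^2\|\to0$ as $\varepsilon\to0$.

For small $\varepsilon$, the spectral projection $Q$ of $P^\varepsilon$ for $(1/2,1]$ thus belongs to $\mathcal A$, and $\delta:=\|Q-P^\varepsilon\|\to0$. Differentiating $[Q,P^\varepsilon]=0$ gives $[\partial_vQ,P^\varepsilon]=-[Q,\partial_vP^\varepsilon]$. Hence

$$\|\partial_vQ\|_\tau=\|[\partial_vQ,Q]\|_\tau\le\|[Q,\partial_vP^\varepsilon]\|_\tau+2\delta\|\partial_vQ\|_\tau\le\|\partial_vP^\varepsilon\|_\tau+2\delta\|\partial_vQ\|_\tau.$$

By (9), $|c(Q)|\le\pi(1-2\delta)^{-2}\mathcal E_B(P)$. Choose a sequence $\varepsilon\to0$ along which $c(Q)$ is constant. Since $\tau(Q)\to\tau(P)$, the lemma follows from (8). ∎

Call a pair $(u,\gamma)$ with $\theta<u<1$ and $\gamma>0$ *admissible* if

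$$|c|\ge\gamma\nu\quad\text{whenever }c\in\mathbb Z\text{ and }\nu\in(\mathbb Z+c\theta)\cap(0,u].$$

Any such $c$ is nonzero, and $|c|\theta\ge\nu$ if $\nu\le1/2$. The following pairs are therefore admissible:

- $(u,1)$ for every $u\in(\theta,1)$;
- $(1/2,R)$ if $R>2$;
- $(u,R)$ if $R$ is an integer and $\theta<u<(\lfloor R/2\rfloor+1)/R$, because $\nu$ is then a multiple of $1/R$.

Consequently,

$$\inf_{(u,\gamma)\text{ admissible}}\ \frac1{\gamma(1-\theta/u)}\le\frac{C_R}R.\tag{10}$$

Fix an admissible pair. In the next lemmas, $\mathcal B$ is a compact set of matrices $B$ as above.

**Lemma 6.** *For each $\gamma'\in(0,\gamma)$, there is a constant $C_0$ such that*

$$\pi\mathcal E_B(A)+C_0\,\tau(A-A^2)\ge\gamma'\tau(A)$$

*for all $B\in\mathcal B$ and all $A\in\mathcal M$ with $0\le A\le1$ and $\tau(A)\le u$.*

*Proof.* Suppose that $A_j,B_j$ violate the inequality with $C_0=j$. Then $\tau(A_j)>0$. The sequences $a_j=\hat A_j/\sqrt{\tau(A_j)}$ satisfy $\|a_j\|_2\to1$, and $\sum_\lambda|\lambda|^2|a_j(\lambda)|^2$ is bounded. Along a subsequence, $a_j$ therefore converges in $\ell^2$ to a unit vector, $B_j\to B$ and $\tau(A_j)\to\nu\le u$.

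Positivity gives $|\hat A_j(\lambda)|\le\tau(A_j)$, so $|a_j(\lambda)|\le\sqrt{\tau(A_j)}$. This forces $\nu>0$. Thus $A_j$ converges in $\|\cdot\|_\tau$ to some $P\in\mathcal M$ with $0\le P\le1$ and $\tau(P)=\tau(P^2)=\nu$. Hence $P$ is a projection.

Fatou's lemma gives $\pi\mathcal E_B(P)\le\gamma'\nu$. Lemma 5 and admissibility give $\pi\mathcal E_B(P)\ge\gamma\nu$, a contradiction. ∎

Now let $H\in\mathcal M$ be nonzero with finitely supported kernel. For $(y,s)\in\mathbb R^2\times\mathbb R$, put $S=e^{-s}H_y$ and

$$F(y,s)=\tfrac12\tau\log(1+S^*S),\qquad A=1-(1+S^*S)^{-1},\qquad\tilde A=1-(1+SS^*)^{-1}.$$

The elements $A$ and $\tilde A$ have the same spectral distribution under $\tau$, and

$$-\partial_sF=\tau(A),\qquad\partial_s^2F=2\tau(A-A^2).\tag{11}$$

In particular, $\tau(A)$ is nonincreasing in $s$.

**Lemma 7.** *The second derivative of $F$ in any direction $(v,\sigma)$ is at least $\|\partial_vA\|_\tau^2+\|\partial_v\tilde A\|_\tau^2$. In particular, $F$ is convex.*

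*Proof.* The function $S(z)=e^{-s-z\sigma}H_{y+zv}$ is entire, and $\phi(z)=\frac12\tau\log(1+S(z)^*S(z))$ depends only on $\operatorname{Re}z$. Put $X=1-A$, $\tilde X=1-\tilde A$ and $Y=\tilde X^{1/2}S'X^{1/2}$, where $S'=S'(0)$. We have $2\partial_z\phi=\tau(XS^*S')$ and $1-SXS^*=\tilde X$. So the required second derivative is

$$4\partial_{\bar z}\partial_z\phi=2\tau(XS'^*\tilde XS')=2\|Y\|_\tau^2.$$

Since $\partial_vS=i(S'+\sigma S)$, we also have

$$\partial_vA=iX(S^*S'-S'^*S)X,\qquad\partial_v\tilde A=i\tilde X(S'S^*-SS'^*)\tilde X.$$

The block columns

$$J_1=\begin{pmatrix}1\\S\end{pmatrix}X^{1/2},\qquad J_2=\begin{pmatrix}S^*\\-1\end{pmatrix}\tilde X^{1/2}$$

are isometries with orthogonal ranges. Hence the squared $\tau$-norms of the four blocks of $iJ_2YJ_1^*-iJ_1Y^*J_2^*$ sum to $2\|Y\|_\tau^2$. By $S^*\tilde X=XS^*$, its diagonal blocks are $\partial_vA$ and $-\partial_v\tilde A$. ∎

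Together, Lemmas 6 and 7 yield the Monge–Ampère inequality.

**Lemma 8.** *For each $\gamma''\in(0,\gamma)$, there are $p\in(0,1)$ and $s_*>0$, independent of $H$, with the following properties. The function*

$$\Phi(y)=\frac1p\log\tau(|H_y|^p)$$

*is convex. If $\psi$ is $C^2$ near $y_0$, if $\Phi-\psi$ has a local maximum at $y_0$, and if $\tau(A)\le u$ at $(y_0,\Phi(y_0)-s_*)$, then*

$$\frac\pi2\operatorname{tr}\big(B\,\nabla^2\psi(y_0)\big)\ge\gamma''\qquad\text{for all }B\in\mathcal B.$$

*Proof.* By the spectral theorem,

$$Z(y):=\int_{\mathbb R}e^{ps}F(y,s)\,ds=c_p\,e^{p\Phi(y)},\qquad c_p=\frac12\int_{\mathbb R}e^{ps}\log(1+e^{-2s})\,ds\ge\frac1{p^2}.$$

For every $q\in\mathbb R^2$,

$$e^{-pq\cdot y}Z(y_0+y)=\int_{\mathbb R}e^{ps}F(y_0+y,\,s+q\cdot y)\,ds.\tag{12}$$

By Lemma 7, this is convex in $y$. As $q$ is arbitrary, $\log Z$ is convex.

Now take $q=\nabla\psi(y_0)$ and write $Z_0=Z(y_0)$. The left side of (12) is at most

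$$Z_0\Big(1+\frac p2\,y^{\mathsf T}\nabla^2\psi(y_0)\,y+o(|y|^2)\Big),$$

with equality at $y=0$. The symmetric second differences of the integrand are nonnegative. Fatou's lemma and Lemma 7, applied in the directions $v_1$ and $v_2$, give

$$pZ_0\operatorname{tr}\big(B\nabla^2\psi(y_0)\big)\ge\int_{\mathbb R}e^{ps}\big(\mathcal E_B(A)+\mathcal E_B(\tilde A)\big)\,ds,$$

where $A$ and $\tilde A$ are evaluated at $(y_0,s)$.

Integration by parts and (11) show that

$$\int_{\mathbb R} e^{ps}\tau(A)\,ds=pZ_0,\qquad\int_{\mathbb R} e^{ps}\tau(A-A^2)\,ds=\tfrac12p^2Z_0.$$

Let $s_0=\Phi(y_0)-s_*$. The range $s<s_0$ contributes at most $e^{ps_0}/p\le e^{-ps_*}pZ_0$ to the first integral. For $s\ge s_0$, Lemma 6 applies to both $A$ and $\tilde A$. With a fixed $\gamma'\in(\gamma'',\gamma)$, we obtain

$$\frac\pi2\operatorname{tr}\big(B\nabla^2\psi(y_0)\big)\ge\gamma'(1-e^{-ps_*})-\frac{C_0p}2.$$

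Choose first $p$ small and then $s_*$ large. ∎

**Lemma 9.** *Let $K\subset\mathbb R^2$ be compact and convex, with $0$ in its interior. Suppose that a smooth convex function $U$ on the interior of $K$ satisfies $\det\nabla^2U=1$ and $-m\le U\le0$. If*

$$\beta>\frac{\pi m}{\gamma(1-\theta/u)},$$

*then, for all sufficiently large $r$, every nonzero cross-kernel satisfies $\eta(h,rK)>e^{-\beta r^2}$.*

*Proof.* Choose $\rho>1$, $b>0$ and $\gamma''<\gamma$ such that

$$\pi\rho^2/b<\gamma'',\qquad\beta-bm>\beta\theta/u.\tag{13}$$

Take $p$ and $s_*$ from Lemma 8, with $\mathcal B=\{\nabla^2U(x):x\in K/\rho\}$. None of these choices, and none of the implied constants below, depends on $r$ or $h$.

Suppose that $\eta(h,rK)\le e^{-\beta r^2}$. Normalize $h$ so that the element $H\in\mathcal M$ with kernel $h1_{rK}$ has $\|H\|_\tau=1$. With $\ell(y)=\max_{x\in rK}x\cdot y$, the Cauchy–Schwarz inequality gives $\|H_y\|\le Cr\,e^{\ell(y)}$. Together with $1\le\|H\|^{2-p}\tau(|H|^p)$, this yields

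$$\Phi(y)\le\ell(y)+O(\log r),\qquad\Phi(0)\ge-O(\log r).\tag{14}$$

*Rank deficiency.* For $P$ from Lemma 4,

$$\|(1-P)H\|_\tau=\|(1-P)(\hat H-h)\|_2\le e^{-\beta r^2}.$$

Split the trace of $\log(1+e^{2\beta r^2}HH^*)$ along $P$ and $1-P$, and use $\log(1+x)\le x$ on the second part. This gives

$$F(0,-\beta r^2)\le\frac\theta2\log\big(1+e^{2\beta r^2}\|H\|^2\big)+\frac12\le\theta\beta r^2+o(r^2).\tag{15}$$

For each $y$, the function $z\mapsto F(zy,\,z\ell(y)-\beta r^2)$ is convex and bounded on $[0,\infty)$, hence nonincreasing. Uniformly in $y$, therefore,

$$F(y,\,\ell(y)-\beta r^2)\le\theta\beta r^2+o(r^2).\tag{16}$$

*The comparison function.* Let $U_r(x)=br^2U(x/(\rho r))$ on the interior of $\rho rK$, and put

$$\psi(y)=\sup_x\big(x\cdot y-U_r(x)\big).$$

Then $\psi$ is finite and convex, $\psi\ge\rho\ell$ and $\psi(0)\le bmr^2$. By (14), $\Phi-\psi$ attains its maximum at some $y_0$, and

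$$\Phi(y_0)\ge\psi(y_0)+\Phi(0)-\psi(0)\ge\ell(y_0)-bmr^2-O(\log r).$$

So $s_0=\Phi(y_0)-s_*$ exceeds $\ell(y_0)-\beta r^2$ by at least $(\beta-bm)r^2-O(\log r)$. Recall that $F\ge0$ and that $-\partial_sF=\tau(A)$ is nonincreasing in $s$. By (16) and (13), for large $r$,

$$\tau(A)\big|_{(y_0,s_0)}\le\frac{\theta\beta}{\beta-bm}+o(1)<u.$$

*Smoothness at the contact point.* Let $x_0$ be a subgradient of $\Phi$ at $y_0$. The upper bound in (14) forces $x_0\in rK$. Since $\psi(y)-\psi(y_0)\ge\Phi(y)-\Phi(y_0)$ for all $y$, the point $x_0$ is also a subgradient of $\psi$ at $y_0$.

As $x_0$ is interior to $\rho rK$, Legendre duality gives $y_0=\nabla U_r(x_0)$. By the inverse function theorem, $\psi$ is smooth near $y_0$, and

$$\nabla^2\psi(y_0)=\frac{\rho^2}b\,B^{-1},\qquad B=\nabla^2U\big(x_0/(\rho r)\big)\in\mathcal B.$$

Lemma 8 now gives $\pi\rho^2/b\ge\gamma''$, contradicting (13). ∎

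It remains to find $U$. For the unit disc, $U=(|x|^2-1)/2$ gives $\pi m=|K|/2$.

For the square $K=[-1,1]^2$, the solution is a rescaled surface tension of domino tilings [2, 10]. We derive the properties we need directly. On the strip $|x|<1$, the function

$$\omega(x,t)=\frac12\operatorname{Re}\sec\frac{\pi(x+it)}2=\frac{\cos(\pi x/2)\cosh(\pi t/2)}{\cosh\pi t+\cos\pi x}$$

is harmonic. For each $x$, it is an even, exponentially decaying probability density in $t$. Therefore

$$\Theta(x,\zeta)=\int_{\mathbb R}|t|\,\omega(x,\zeta-t)\,dt$$

is harmonic, with $\Theta\ge|\zeta|$ and $\Theta_{\zeta\zeta}=2\omega>0$. Its derivative $\Theta_\zeta$ increases from $-1$ to $1$. It follows that

$$U(x_1,x_2)=\max_\zeta\big(x_2\zeta-\Theta(x_1,\zeta)\big)$$

is smooth and nonpositive on the open square. Implicit differentiation of $x_2=\Theta_\zeta$ gives

$$U_{22}=\frac1{\Theta_{\zeta\zeta}}>0,\qquad\det\nabla^2U=-\frac{\Theta_{xx}}{\Theta_{\zeta\zeta}}=1.$$

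Being convex and even, $U$ is minimal at the origin. By (4), we may take $m=\Theta(0,0)=4\kappa/\pi$, that is, $\pi m=\kappa|K|$. Area-preserving dilations give the same identity for every centered axis-parallel rectangle of area 4.

Along any subsequence on which $n_1/n_2$ converges, $\mathcal K$ is contained in $rK$ for one such rectangle $K$, with $4r^2\sim n_1n_2$. Enlarging the set can only decrease $\eta$. Lemma 9 and (10) therefore prove the theorem for rectangles, and likewise for discs. ∎

*Finite signals.* The windows entered the proof only through (15). In $\mathbb C^L$, define $H\in\mathcal M$ from the truncated kernel as before, and let $H^\circ$ be the truncated $MN\times MN$ Gram matrix. Put $\phi(x)=\frac12\log(1+e^{2\beta r^2}x)$.

The untruncated matrix has rank at most $L=\theta MN$. Taking $P$ to be the projection onto its range, the argument for (15) gives

$$\operatorname{tr}\phi(H^{\circ*}H^\circ)\le MN\big(\theta\beta r^2+o(r^2)\big).$$

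Since $r=o(\min\{M,N\})$, there is a box $\mathcal Q$ of $(1-o(1))MN$ column indices for which no wrap-around occurs. These columns of $H$ and $H^\circ$ have the same Gram matrix $\Gamma$. Jensen's inequality in an eigenbasis of $\Gamma$, followed by eigenvalue interlacing, gives

$$\#\mathcal Q\cdot\tau\big(\phi(H^*H)\big)\le\operatorname{tr}\phi(\Gamma)\le\operatorname{tr}\phi(H^{\circ*}H^\circ).$$

Hence $F(0,-\beta r^2)\le\theta\beta r^2+o(r^2)$ again, and the rest of the proof is unchanged.

### A.3 Proof of Corollary 3

Dilating $f$ and $g$ shows that $E$ depends on a rectangle only through its area. By (6) and (7), the normalized window $w_d$ leaves energy $O(d\,\epsilon_d^2)$ outside a rectangle of area $2(d+1)$. The Gaussian leaves energy $e^{-|\Omega|}$ outside a centered disc $\Omega$. This proves both upper bounds on $E$, with $f=g$.

For the lower bounds, let $\Omega$ be a centered square or disc. We may assume $\int_\Omega|V_gf|^2\ge1/2$. Put

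$$\eta^2=\int_{\mathbb R^2\setminus\Omega}|V_gf|^2\Big/\int_\Omega|V_gf|^2.$$

Fix an integer $R\ge2$, and let $a=1/M=R^{-1/2}$. Decompose both integrals over the cosets $z+a\mathbb Z^2$, $z\in[0,a)^2$. On at least one coset, the sum of $|V_gf|^2$ inside $\Omega$ is positive, and the sum outside is at most $\eta^2$ times as large.

In modulus, the samples on this coset are the cross-kernel of a time-frequency shift of $f$ with $g$. The indices of the samples inside $\Omega$ lie in a centered square, respectively disc, of area $(1+o(1))R|\Omega|$. Theorem 2 therefore gives

$$\eta\ge e^{-(C_R+o(1))\kappa|\Omega|}\ \text{ for squares},\qquad\eta\ge e^{-(C_R+o(1))|\Omega|/2}\ \text{ for discs}.$$

The energy outside $\Omega$ is at least $\eta^2/2$. Letting first $|\Omega|\to\infty$ and then $R\to\infty$ completes the proof. ∎
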